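# A SHORT CONVERGENCE PROOF FOR IMPLICIT PARALLEL REGULARIZATION OF SYSTEMS OF ACCRETIVE EQUATIONS

Claude

*Autonomous unpublished manuscript*

*We give a direct proof of the theorem of Anh, Buong and Hieu on the strong convergence of their implicit parallel iterative regularization method. The proof takes a weighted mean of one inequality for the iterates and uses no regularized solutions. It also removes three hypotheses of the theorem.*

**Keywords:** Inverse uniformly accretive operator; Iterative regularization; Parallel method; Weighted mean.

## 1. INTRODUCTION, PRELIMINARIES, AND NOTATION

Convex feasibility and common fixed point problems are typical sources of systems

$$A_i(x)=0,\qquad i=1,\dots,N, \tag{1.1}$$

with accretive operators $A_i$ on a real Banach space $X$. Such systems are usually ill-posed. Throughout, the solution set $S$ of (1.1) is assumed nonempty.

Anh and Chung [2] studied parallel iterative regularization methods for (1.1) in Hilbert spaces. Anh, Buong and Hieu [1, Theorem 2.1] proved that the implicit method converges strongly in Banach spaces. They compare the iterates with the solutions of $\sum_i A_i(x)+\alpha_nx=0$. This requires a convergence theorem for those solutions, of the type proved by Reich [8], together with estimates of their drift, of their residuals and of the duality mapping. Reduction to Reich's theorem is the usual route for such iterations; see the account in [5].

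For related methods, it is known that no restriction on the variation of the regularization parameter is needed. Cominetti, Peypouquet and Sorin [4] showed this for subgradient flows in Hilbert spaces, and Aoyama and Toyoda [3] for a class of Halpern iterations in Banach spaces. The proof in [3] combines Reich's theorem with a subsequence lemma of Maingé [6]. Its application to resolvents assumes step sizes bounded away from zero, whereas those of [1] tend to zero.

Here we prove the theorem of [1] from the iterates alone. Telescoping a one-step inequality produces a mean, and we show that a point minimizing the mean squared distance to the iterates is their limit. The minimization device and the identification of the limit by a variational inequality come from Reich [8] and Takahashi and Ueda [9], who apply them to regularized solutions. The weights are those obtained by unrolling the familiar recursive inequality of, for example, Xu [10]. What appears to be new is the use of the device on this weighted mean of the iterates. No convergence theorem is quoted.

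We assume that $X$ is smooth. Its normalized duality mapping $J:X\to X^*$ is then single valued and is determined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. An operator $A:X\to X$ is *accretive* if $\langle A(x)-A(y),J(x-y)\rangle\ge0$ for all $x,y$. It is *$m$-accretive* if, in addition, $A+\lambda I$ is onto for every $\lambda>0$.

**Definition 1.1** ([1]). A continuous operator $A:X\to X$ is *$\varphi$-inverse uniformly accretive* if, for every $R>0$,

$$\langle A(x)-A(y),J(x-y)\rangle\ge\varphi\big(R,\|A(x)-A(y)\|\big)\qquad(\|x\|,\|y\|\le R), \tag{1.2}$$

where $\varphi(R,\cdot)$ is continuous and strictly increasing on $[0,\infty)$ and $\varphi(R,0)=0$.

**Definition 1.2.** The space $X$ has *property* (U) if it is reflexive and, for each $z\in X$, the function $u\mapsto\langle z,J(u)\rangle$ is uniformly continuous on bounded sets.

**Definition 1.3.** A *mean* is a linear functional $\mu$ on bounded real sequences such that $\liminf a_k\le\mu(a_k)\le\limsup a_k$.

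We need three elementary lemmas.

**Lemma 1.1.** *A $\varphi$-inverse uniformly accretive operator $A$ is bounded on bounded sets.*

*Proof.* Let $\|x\|,\|y\|\le R$ and $\|x-y\|<\varphi(R,1)$. By (1.2), no point $y'$ of the segment $[x,y]$ satisfies $\|A(x)-A(y')\|=1$. Hence $\|A(x)-A(y)\|<1$ by continuity. Dividing $[0,x]$ into $m>R/\varphi(R,1)$ equal parts gives $\|A(x)-A(0)\|\le m$. ∎

**Lemma 1.2.** *Let $\mu$ be a mean, and let $\{a_k\}$, $\{b_k\}$ be bounded, with $b_k\ge0$ and $\mu(b_k)=0$. Suppose that for each $\eta>0$ there is $\delta>0$ such that $b_k<\delta$ implies $|a_k|\le\eta$. Then $\mu(a_k)=0$.*

*Proof.* Apply $\mu$ to $|a_k|\le\eta+\delta^{-1}b_k\sup_j|a_j|$ and let $\eta\to0$. ∎

**Lemma 1.3** (cf. [8, 9]). *Let $X$ have property* (U), *let $\mu$ be a mean, and let $\{x_k\}\subset X$ be bounded. Then there is $p\in X$ such that*

$$\mu\big(\langle z,J(x_k-p)\rangle\big)=0\qquad\text{for all } z\in X. \tag{1.3}$$

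*Proof.* The function $f(y)=\mu(\|x_k-y\|^2)$ is convex, continuous and coercive, so by reflexivity it has a minimizer $p$. For $t>0$, the inequality $2\langle w,J(v)\rangle\le\|v+w\|^2-\|v\|^2$ gives

$$2t\,\mu\big(\langle z,J(x_k-p-tz)\rangle\big)\le f(p)-f(p+tz)\le0.$$

Divide by $2t$ and let $t\to0$, using (U). Then replace $z$ by $-z$. ∎

Section 2 proves convergence for exact data and then deduces it for noisy data. Section 3 concludes.

## 2. THE IMPLICIT METHOD FOR INVERSE UNIFORMLY ACCRETIVE OPERATORS

We work under one set of assumptions.

**Conditions (H)**

- H1. *The operators $A_1,\dots,A_N:X\to X$ are $\varphi$-inverse uniformly accretive.*
- H2. *The space $X$ has property* (U).

The theorem in [1] is stated under either of two sets of conditions, (AJX) and (AX). Both contain H1, and both imply H2, as follows.

Under (AJX), $X$ is smooth and reflexive and $J$ is sequentially weakly continuous. If $\{u_k\}$, $\{v_k\}$ are bounded and $u_k-v_k\to0$, then every subsequence has a further subsequence along which $u_k$ and $v_k$ have a common weak limit. Hence $\langle z,J(u_k)-J(v_k)\rangle\to0$, which gives (U).

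Under (AX), $X$ is uniformly smooth, hence reflexive. If $\rho_X$ is its modulus of smoothness, then for $\|u\|=1$ and $t\downarrow0$,

$$0\le\frac{\|u+tz\|-1}{t}-\langle z,J(u)\rangle\le\frac{2\rho_X(t\|z\|)}{t}\to0.$$

Thus $\langle z,J(\cdot)\rangle$ is a uniform limit of Lipschitz functions on the unit sphere, and (U) follows by homogeneity.

Given $x_0\in X$ and parameters $\alpha_n,\gamma_n>0$, the implicit method is

$$A_i(x_n^i)+\Big(\frac{\alpha_n}{N}+\gamma_n\Big)x_n^i=\gamma_nx_n\quad(i=1,\dots,N),\qquad x_{n+1}=\frac1N\sum_{i=1}^Nx_n^i. \tag{2.1}$$

These equations are uniquely solvable because each $A_i$ is $m$-accretive. Under (AX) this is a hypothesis. In general it follows from Martin's theorem [7] that a continuous accretive operator defined on a whole Banach space is $m$-accretive. We use this fact only to know that the iterates exist.

Put $\epsilon_n=\alpha_n/(N\gamma_n)$. For $q\in S$, define

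$$G_q(x)=\|x-q\|^2+2\langle q,J(x-q)\rangle,\qquad r_n(q)=\sum_{i=1}^N\langle A_i(x_n^i),J(x_n^i-q)\rangle.$$

By H2, $G_q$ is uniformly continuous on bounded sets. Since $A_i(q)=0$, every term of $r_n(q)$ is nonnegative. The boundedness argument in the next lemma is that of [1, Lemma 2.4].

**Lemma 2.1.** *Assume* (H), *$\alpha_n\to0$ and $\gamma_n\to\infty$. Then $\{x_n\}$, $\{x_n^i\}$ and $\{A_i(x_n^i)\}$ are bounded, and $x_n^i-x_n\to0$. Moreover, for each $q\in S$,*

$$(1+\epsilon_n)\|x_{n+1}-q\|^2+\epsilon_n\Big(G_q(x_n)+\frac{2r_n(q)}{\alpha_n}+o(1)\Big)\le\|x_n-q\|^2. \tag{2.2}$$

*Proof.* Write $u=x_n^i-q$. Divide the $i$th equation in (2.1) by $\gamma_n$, subtract $q$, and pair with $J(u)$:

$$(1+\epsilon_n)\|u\|^2+\epsilon_n\langle q,J(u)\rangle+\gamma_n^{-1}\langle A_i(x_n^i),J(u)\rangle\le\|x_n-q\|\,\|u\|. \tag{2.3}$$

In particular, $(1+\epsilon_n)\|u\|\le\|x_n-q\|+\epsilon_n\|q\|$. By induction, all $x_n$ and $x_n^i$ lie within distance $\max\{\|x_0-q\|,\|q\|\}$ of $q$. By Lemma 1.1, $\{A_i(x_n^i)\}$ is bounded, and so

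$$x_n-x_n^i=\gamma_n^{-1}A_i(x_n^i)+\epsilon_nx_n^i\to0.$$

Next, double (2.3) and use $2ab\le a^2+b^2$ on the right:

$$(1+\epsilon_n)\|x_n^i-q\|^2+\epsilon_nG_q(x_n^i)+2\gamma_n^{-1}\langle A_i(x_n^i),J(x_n^i-q)\rangle\le\|x_n-q\|^2.$$

Averaging over $i$ gives (2.2), because $\|\cdot\|^2$ is convex and $G_q(x_n^i)=G_q(x_n)+o(1)$. ∎

**Theorem 2.1.** *Assume* (H), *and let*

$$\alpha_n\to0,\qquad\gamma_n\to\infty,\qquad\sum_{n}\frac{\alpha_n}{\gamma_n}=\infty.$$

*Then exactly one point $\widehat x^*\in S$ satisfies*

$$\langle\widehat x^*,J(\widehat x^*-q)\rangle\le0\qquad\text{for all }q\in S, \tag{2.4}$$

*and for every $x_0\in X$ the sequence $\{x_n\}$ given by* (2.1) *converges strongly to $\widehat x^*$.*

*Proof.* **Step 1: the mean.** Put

$$P_n=\prod_{k<n}(1+\epsilon_k),\qquad M_n(a_k)=\frac1{P_n}\sum_{k<n}\epsilon_kP_k\,a_k.$$

Since $\sum\epsilon_k=\infty$, we have $P_n\to\infty$. The weights in $M_n$ are positive, their sum is $1-1/P_n$, and the weight of each fixed index tends to zero. Fix any free ultrafilter $\mathcal U$ on the nonnegative integers. Then $\mu(a_k)=\lim_{\mathcal U}M_n(a_k)$ is a mean.

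Let $q\in S$. Multiply (2.2), written at index $k$, by $P_k$, sum over $k<n$, and divide by $P_n$. The sum telescopes to

$$\|x_n-q\|^2+M_n\big(G_q(x_k)\big)+2M_n\big(r_k(q)/\alpha_k\big)\le o(1). \tag{2.5}$$

Dropping the nonnegative third term, we obtain

$$\lim_{\mathcal U}\|x_n-q\|^2+\mu\big(G_q(x_k)\big)\le0\qquad\text{for all }q\in S. \tag{2.6}$$

Inequality (2.5) also shows that $M_n(r_k(q)/\alpha_k)\le C$ for some constant $C$. For any $\eta>0$ we have $r_k(q)\le\eta\,r_k(q)/\alpha_k$ for all large $k$, so $\mu(r_k(q))\le\eta C$. Hence $\mu(r_k(q))=0$. Since $r_k(q)\ge\varphi(R,\|A_i(x_k^i)\|)$ for a fixed large $R$, Lemma 1.2 gives

$$\mu\big(\|A_i(x_k^i)\|\big)=0,\qquad i=1,\dots,N. \tag{2.7}$$

**Step 2: the point $p$ of Lemma 1.3 belongs to $S$.** Choose $p$ satisfying (1.3) for this mean and the iterates $x_k$. Fix $i$ and consider

$$b_k=\langle A_i(x_k^i),J(x_k^i-p)\rangle-\langle A_i(p),J(x_k^i-p)\rangle.$$

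The first term has mean zero by (2.7). The second has mean zero by (1.3) and (U), since $x_k^i-x_k\to0$. By (1.2), $b_k\ge\varphi(R,\|A_i(x_k^i)-A_i(p)\|)$ for a fixed large $R$. Lemma 1.2 and (2.7) now give

$$\|A_i(p)\|\le\mu\big(\|A_i(x_k^i)-A_i(p)\|\big)+\mu\big(\|A_i(x_k^i)\|\big)=0.$$

**Step 3: $p$ is the limit.** We may now take $q=p$ in (2.6). By (1.3), $\mu(G_p(x_k))=\mu(\|x_k-p\|^2)$. Both terms in (2.6) are therefore nonnegative, and so

$$\lim_{\mathcal U}\|x_n-p\|^2=0,\qquad\mu\big(\|x_k-p\|^2\big)=0. \tag{2.8}$$

Let $q\in S$ be arbitrary. The first equality gives $\lim_{\mathcal U}\|x_n-q\|^2=\|p-q\|^2$. The second gives $\mu(G_q(x_k))=G_q(p)$, by Lemma 1.2 and the continuity of $G_q$. Thus (2.6) becomes

$$0\ge\|p-q\|^2+G_q(p)=2\langle p,J(p-q)\rangle,$$

so $p$ solves (2.4). If $p'\in S$ is another solution, adding $\langle p,J(p-p')\rangle\le0$ and $\langle p',J(p'-p)\rangle\le0$ gives $\|p-p'\|^2\le0$. Hence $\widehat x^*=p$ is the unique solution and does not depend on $\mathcal U$.

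By (2.8), $x_n\to\widehat x^*$ along every free ultrafilter. Since every infinite set of indices belongs to some free ultrafilter, $\|x_n-\widehat x^*\|\to0$. ∎

Theorem 2.1 contains [1, Theorem 2.1] under both (AJX) and (AX), with the same limit. That theorem makes three further assumptions:

$$\frac{\gamma_n|\alpha_{n+1}-\alpha_n|}{\alpha_n^2}\to0,\qquad\frac{\gamma_n\rho_X(1/\gamma_n)\,\varphi_R^{-1}(3R^2\alpha_n/2)}{\alpha_n}\to0,\qquad\lim_{t\to\infty}\frac{\varphi(s,t)}{t}=\infty\quad(s>0). \tag{2.9}$$

Here $R\ge2\|\widehat x^*\|$ and $\varphi_R^{-1}$ is the inverse of $\varphi(R,\cdot)$. None of them was used above.

**Example 1.** Let $X$ be a Hilbert space, $\varphi(s,t)=ct^2$, $\alpha_n=(n+1)^{-3/4}$ and $\gamma_n=(n+1)^{1/4}$. Theorem 2.1 applies, although the first quotient in (2.9) tends to $3/4$ and the second grows like $n^{1/8}$.

**Example 2.** If all $A_i$ vanish identically, then $\widehat x^*=0$ and $x_n=x_0/P_n$. Hence the condition $\sum\alpha_n/\gamma_n=\infty$ cannot be omitted.

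The assumptions (2.9) can also be removed from the result for noisy data, [1, Theorem 2.2], by the comparison used there. Let $A_{n,i}:X\to X$ be accretive operators such that

$$\|A_{n,i}(x)-A_i(x)\|\le h_n\,g(\|x\|)+\delta_n,$$

where $h_n,\delta_n\ge0$ and $g$ is nonnegative and nondecreasing.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, suppose that $(h_n+\delta_n)/\alpha_n\to0$. If $z_n$ and $z_n^i$ satisfy* (2.1) *with $A_{n,i}$ in place of $A_i$, then $z_n\to\widehat x^*$ strongly.*

*Proof.* Let $\{x_n\}$ be the exact iteration with $x_0=z_0$, and let $R$ bound all $\|x_n^i\|$. Subtract the equations for $z_n^i$ and $x_n^i$, pair with $J(z_n^i-x_n^i)$, and use the accretivity of $A_{n,i}$. This gives

$$(1+\epsilon_n)\|z_n^i-x_n^i\|\le\|z_n-x_n\|+\epsilon_n\beta_n,\qquad\beta_n=\frac{N(h_ng(R)+\delta_n)}{\alpha_n}\to0.$$

Averaging over $i$ and telescoping as before, we get $\|z_n-x_n\|\le M_n(\beta_k)\to0$. Theorem 2.1 completes the proof. ∎

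## 3. CONCLUSION

The convergence of the implicit parallel method follows from the single inequality (2.2). Its weighted mean shows that the minimizing point solves the system, that the iterates converge to it, and that it satisfies (2.4). Regularized solutions and the estimates needed to track them are unnecessary, and so are the hypotheses (2.9) that served those estimates.
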